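# Exact Tail Conditions for Gaussian Approximation and Multiplier Bootstrap in Polyak–Ruppert Averaged Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the tails of the random matrices in linear stochastic approximation (LSA) can be before inference for the Polyak–Ruppert average breaks down. For step sizes $c_0k^{-\gamma}$ and square-integrable noise at the solution, the central limit theorem holds if and only if $\mathbb P(\|A\|>t)=o(t^{-2/(1+\gamma)})$. When $A$ has some moment of order above one, the same condition characterizes consistency of the multiplier bootstrap. We also prove matching upper and lower Berry–Esseen bounds over convex sets. For $\gamma=1/2$ and noise with three moments, the rate $n^{-1/4}$ holds exactly when the tail is $O(t^{-5/3})$, and the rate $n^{-1/2}$ exactly when $\mathbb E\|A\|^2<\infty$. A two-dimensional temporal difference example exhibits each regime.

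## 1 Introduction

Confidence sets for stochastic approximation are usually justified by a normal approximation of the averaged iterates. In the linear case, the goal is to solve $\bar A\theta^\star=\bar b$ from i.i.d. observations $Z_k=(A_k,b_k)$ with mean $(\bar A,\bar b)$. The LSA iterates and their average after a burn-in of length $n$ are
$$\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=n^{-1}\sum_{k=n}^{2n-1}\theta_k. \tag{1}$$
Let $\varepsilon_k=A_k\theta^\star-b_k$ be the noise at the solution and $\Sigma_\varepsilon$ its covariance. Under second-moment and stability conditions, the central limit theorem (CLT) of Polyak and Juditsky [15] gives
$$T_n:=\sqrt n(\bar\theta_n-\theta^\star)\Rightarrow\xi\sim\mathcal N(0,\Sigma_\infty),\qquad \Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}. \tag{2}$$
We measure its accuracy by $\rho_n=\rho(T_n,\xi)$, where
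$$\rho(X,Y)=\sup_{B\in\operatorname{Conv}(\mathbb R^d)}|\mathbb P(X\in B)-\mathbb P(Y\in B)|$$
and $\operatorname{Conv}(\mathbb R^d)$ is the class of convex Borel sets.

Samsonov, Moulines, Shao, Zhang and Naumov [16] proved $\rho_n\lesssim n^{-1/4}$ for $\alpha_k=c_0/\sqrt k$, together with a similar guarantee for the multiplier bootstrap. They take $A_k$ and $\varepsilon_k$ bounded, and suggest that three moments of each should suffice for their remainder estimate. The rate has since been improved to $n^{-1/2}$, again for bounded coefficients [7]. Yet the limit in (2) involves $A_k$ only through its mean and the noise covariance. We find exactly how far the assumption on $A_k$ can be weakened. Our contributions are the following.

- **A threshold for the CLT.** For $\alpha_k=c_0k^{-\gamma}$, (2) holds if and only if $t^{2/(1+\gamma)}\mathbb P(\|A_1\|>t)\to0$. A finite variance of $A_1$ is therefore unnecessary, and a finite mean is insufficient.
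- **Two-sided Berry–Esseen bounds.** A single truncated moment gives the contribution of the random matrices to $\rho_n$, from above and from below. The lower bound applies to each fixed model. For tails of order $t^{-p}$, $1<p<2$, the best rate over $\gamma$ is $n^{-2(p-1)/(p+2)}$, provided $\bar A$ has a real eigenvalue. It is not attained at $\gamma=1/2$.
- **The same threshold for the bootstrap.** If $A_1$ has a moment of some order above one, the bootstrap of [16] is consistent exactly when the CLT holds.

Section 2 reviews earlier work. Sections 3 and 4 treat normal and bootstrap approximation, and Section 5 gives the example. Proofs are in the appendices.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The triple $(A,b,\varepsilon)$ is a copy of $(A_1,b_1,\varepsilon_1)$, and $\tilde A_k=A_k-\bar A$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the model, $\theta_0$, $c_0$ and $\gamma$, but not on $n$. Bounds are stated for all sufficiently large $n$.

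## 2 Related works

The proof in [16] uses the inequality of Shao and Zhang [17] for nonlinear statistics. The exponent was raised to $1/3$ for temporal difference (TD) learning in [21] and for general LSA in [6]. The closest work is that of Butyrin, Moulines, Naumov and Samsonov [7]. For averaging without burn-in and $1/2\le\gamma<1$, they show that the error has exact order $n^{\gamma-1}$, and that the bootstrap error is $O(n^{-1/2})$ in expectation. All these LSA results assume bounded coefficients. Scalar Markovian LSA is treated under fourth moments in [8]. The lower bounds in [1, 18] arise from a covariance mismatch or from curvature, rather than from tails.

Limit theory with infinite variance [4, 20] concerns heavy-tailed noise at the solution, for which even a sample mean has a non-Gaussian limit. Here that noise is square integrable and may be bounded. For constant steps, multiplicative noise can produce heavy stationary tails [11], and Gaussian limits without stationary moments are studied in [14]. To our knowledge, no necessary and sufficient condition on $A$ was known, either for (2) or for a prescribed rate in it.

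Our statements are modelled on classical results for i.i.d. sums: Ibragimov's characterization of rates [13], Hall's leading-term bounds [12], and the Giné–Zinn converse for the bootstrap [10]. The upper bound uses a self-improving Lindeberg argument in the tradition of [2, 5]. Restarting the recursion and testing against Gaussian bumps are also used in [7]. Lemma 1(b) is the burn-in analogue of covariance expansions in [7, 21].

## 3 Accuracy of normal approximation for LSA with unbounded matrices

The error $x_k=\theta_k-\theta^\star$ satisfies $x_k=(I-\alpha_kA_k)x_{k-1}-\alpha_k\varepsilon_k$. We use the following assumptions.

**A1.** The $Z_k$ are i.i.d. and $\theta_0$ is deterministic.

**A2.** $\mathbb E\|A\|<\infty$, the matrix $-\bar A$ is Hurwitz, $\mathbb E\|\varepsilon\|^2<\infty$, and $\Sigma_\varepsilon\succ0$.

**A3.** $\alpha_k=c_0k^{-\gamma}$ with $c_0>0$ and $0<\gamma<1$.

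The dependence between $A$ and $\varepsilon$ is arbitrary. Put
$$F(t)=\mathbb P(\|A\|>t),\qquad p_\gamma=\frac2{1+\gamma},\qquad V=\int_0^\infty e^{-s\bar A}\Sigma_\varepsilon e^{-s\bar A^\top}ds\succ0 .$$

### 3.1 Central limit theorem

**Theorem 1.** Assume A1–A3. Then (2) holds if and only if
$$t^{p_\gamma}F(t)\to0\qquad(t\to\infty). \tag{T}$$
If (T) fails, $T_n$ does not converge to any Gaussian law.

The proof is in Appendix A. It also shows that the last iterate satisfies $\alpha_n^{-1/2}x_n\Rightarrow\mathcal N(0,V)$ under A1–A3 alone. The loss of normality is thus caused by averaging.

### 3.2 Rates of convergence

Define $\tau_n=\sqrt{n/\alpha_n}$, so that $\tau_n^{p_\gamma}\asymp n$, and
$$\delta_n=\alpha_n\mathbb E\big[\|A\|^2\wedge\tau_n^2\big],\qquad r_n=\frac1{n\alpha_n},\qquad \beta_n=\mathbb E\big[\|A\|\mathbf 1_{\{\|A\|>\tau_n\}}\big].$$

**Theorem 2.** Assume A1–A3, (T) and $\mathbb E\|\varepsilon\|^3<\infty$. Then
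$$\rho_n\le C(\delta_n+r_n+\beta_n). \tag{3}$$
If $A$ is not almost surely constant, then also
$$\rho_n\ge c\,\delta_n-C(r_n+\beta_n). \tag{4}$$

The bounds are proved in Appendices B and C. The term $r_n\asymp n^{\gamma-1}$ is present already for bounded coefficients. The term $\beta_n$ accounts for the change in $\bar A$ under truncation. If $F(t)\lesssim t^{-p}$ with $1<p<2$, integrating the tail gives
$$\delta_n\lesssim n\tau_n^{-p}\asymp n^{1-p(1+\gamma)/2},\qquad \beta_n\lesssim\sqrt{r_n}\;n\tau_n^{-p}. \tag{5}$$
In the other direction, $\delta_n\ge nF(\tau_n)$ always holds.

**Corollary 1.** Assume A1–A3, $\gamma\ge1/2$ and $\mathbb E\|\varepsilon\|^3<\infty$.

1. Let $0<s\le1-\gamma$ and $s<1/2$. Then $\rho_n=O(n^{-s})$ if and only if $F(t)=O(t^{-(1+s)p_\gamma})$.
2. Let $\gamma=1/2$. Then $\rho_n=O(n^{-1/2})$ if and only if $\mathbb E\|A\|^2<\infty$.

For power tails, the contributions $\delta_n$ and $r_n$ cannot cancel, even when they have the same order.

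**Theorem 3.** Assume A1–A3, $\mathbb E\|\varepsilon\|^3<\infty$ and $F(t)\asymp t^{-p}$ as $t\to\infty$, where $1<p<2$. Suppose that $\bar A$ has a real eigenvalue. If $\gamma\le2/p-1$, then $\rho_n\not\to0$. Otherwise
$$\rho_n\asymp n^{1-p(1+\gamma)/2}+n^{\gamma-1}.$$
The fastest rate over all $c_0$ and $\gamma$ is $n^{-2(p-1)/(p+2)}$, attained only at $\gamma=(4-p)/(2+p)$.

Both statements are proved in Appendix C.

**Discussion.** The scale $\tau_n$ comes from a single overshoot. Before step $k\asymp n$ the error has size $\sqrt{\alpha_n}$. A large matrix $A_k$ moves it by about $\alpha_n^{3/2}\|A_k\|$, and the displacement lasts about $1/\alpha_n$ steps. The last iterate forgets it, but $T_n$ retains a contribution of size $\|A_k\|/\tau_n$. Condition (T) says that no matrix of size $\tau_n$ is likely to occur.

For the step size recommended in [16], and with $\mathbb E\|\varepsilon\|^3<\infty$, the results read as follows.

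| Conclusion for $\alpha_k=c_0/\sqrt k$ | Necessary and sufficient condition |
|---|---|
| $\rho_n\to0$ | $F(t)=o(t^{-4/3})$ |
| $\rho_n=O(n^{-1/4})$ | $F(t)=O(t^{-5/3})$ |
| $\rho_n=O(n^{-1/2})$ | $\mathbb E\Vert A\Vert^2<\infty$ |

## 4 Multiplier bootstrap for LSA

Let $w_k$ be i.i.d. weights with mean and variance one, independent of the data. The online bootstrap of [9], in the form used in [16], sets $\theta^{\mathsf b}_n=\theta_n$ and
$$\theta_k^{\mathsf b}=\theta_{k-1}^{\mathsf b}-\alpha_kw_k(A_k\theta^{\mathsf b}_{k-1}-b_k)\quad(k>n),\qquad T_n^{\mathsf b}=n^{-1/2}\sum_{k=n}^{2n-1}(\theta_k^{\mathsf b}-\theta_k).$$
With $\mathbb P^{\mathsf b}$ denoting probability given the data, its error is
$$\rho_n^{\mathsf b}=\sup_{B\in\operatorname{Conv}(\mathbb R^d)}|\mathbb P^{\mathsf b}(T_n^{\mathsf b}\in B)-\mathbb P(T_n\in B)|.$$
This quantity involves no Gaussian law, so it might conceivably vanish when the CLT fails. The next result, proved in Appendix D, excludes this.

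**Theorem 4.** Assume A1–A3. If (T) holds, then $\rho_n^{\mathsf b}\to0$ in probability. Conversely, if $\rho_n^{\mathsf b}\to0$ in probability and $\mathbb E\|A\|^q<\infty$ for some $q>1$, then (T) holds.

## 5 Applications to TD learning

Consider a Markov decision process on $\mathbb R$ whose next state is always drawn from Student's law with $\nu>2$ degrees of freedom. The policy selects $a\in\{0,1\}$ uniformly, the reward is $a$, and the discount factor is $\gamma_{\rm d}\in(0,1)$. Take features $\varphi(s)=(1,s)^\top$. With i.i.d. stationary transitions $(s,a,s')$, TD(0) is the recursion (1) with
$$A=\varphi(s)\{\varphi(s)-\gamma_{\rm d}\varphi(s')\}^\top,\qquad b=a\varphi(s).$$
Direct computation gives
$$\bar A=\operatorname{diag}\Big(1-\gamma_{\rm d},\frac\nu{\nu-2}\Big),\qquad \theta^\star=\Big(\frac1{2(1-\gamma_{\rm d})},0\Big)^\top,\qquad \varepsilon=\Big(\frac12-a\Big)\varphi(s).$$
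Thus A2 holds, and $\varepsilon$ has three moments when $\nu>3$. We have $\|A\|\le C(1+s^2+s'^2)$, and $\|A\|\ge s^2/2$ when $|s|\ge2$ and $|s'|\le1$. Hence $F(t)\asymp t^{-\nu/2}$. For $\gamma=1/2$, Theorems 1–4 give the following.

| Degrees of freedom | Averaged TD(0) |
|---|---|
| $2<\nu\le8/3$ | no Gaussian limit, inconsistent bootstrap |
| $\nu>8/3$ | CLT, consistent bootstrap |
| $3<\nu<4$ | $\rho_n\asymp n^{1-3\nu/8}$ |
| $\nu=4$ | $\rho_n\asymp n^{-1/2}\log n$ |
| $\nu>4$ | $\rho_n\lesssim n^{-1/2}$ |

At $\nu=10/3$ the error is exactly of order $n^{-1/4}$. Switching to $\gamma=7/11$ improves it to $n^{-4/11}$.

The failure for $\nu\le8/3$ belongs to the algorithm. For every $\nu>2$, the estimator $(\sum_{k\le n}A_k)^{-1}\sum_{k\le n}b_k$ has the limit in (2), by the law of large numbers and Slutsky's lemma.

## 6 Conclusion

The step size determines the tail condition under which averaged LSA admits Gaussian and bootstrap inference, as well as the condition needed for a given Berry–Esseen rate. Our results concern fixed dimension, independent data and the burn-in in (1), and the constants are not explicit. We have not obtained the bootstrap rate under heavy tails, nor the converse in Theorem 4 when $A$ has no moment above the first.

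## A Proofs for the central limit theorem

We assume A1–A3 throughout and drop the index from $\alpha_n,\tau_n,\delta_n,r_n,\beta_n$. Put $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$ and
$$\ell=\lceil\tau\rceil,\qquad n_0=n-\ell,\qquad \mathcal I=\{k:n+\ell<k\le2n-\ell\}.$$
Then $\ell=o(n)$, and $e^{-c\alpha\ell}$ is *negligible*, meaning smaller than every negative power of $n$. Except in Lemma 2 and in suprema over all times, indices lie in $[n_0,2n]$, where $\alpha_k\asymp\alpha$. Let $P\succ0$ solve $\bar A^\top P+P\bar A=I$, and write $\|y\|_P^2=y^\top Py$.

We use three standard facts [2, 3]. The constants in the first two are uniform over compact sets of positive definite covariances.

- **(G1)** The Gaussian measure of the $t$-neighbourhood of the boundary of a convex set is at most $Ct$. Weak convergence to a nondegenerate Gaussian is equivalent to convergence in $\rho$.
- **(G2)** $\rho(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|$.
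- **(G3)** For independent centred $Y_i$ whose sum has covariance $\Sigma\succ0$, $\rho(\sum Y_i,\mathcal N(0,\Sigma))\le Cd^{1/4}\sum\mathbb E\|\Sigma^{-1/2}Y_i\|^3$.

### A.1 The linear part

Given deterministic matrices $\bar A_n\to\bar A$, define
$$G_{j:k}=\prod_{i=j}^k(I-\alpha_i\bar A_n),\qquad Q_k=\alpha_k\sum_{j=k\vee n}^{2n-1}G_{k+1:j},$$
$$J_k=-\sum_{j=n_0+1}^k\alpha_jG_{j+1:k}\varepsilon_j,\qquad W=-n^{-1/2}\sum_{k=n_0+1}^{2n-1}Q_k\varepsilon_k,\qquad \Sigma_n=\operatorname{Cov}W.$$
Let $X\sim\mathcal N(0,V)$ be independent of $\xi$.

**Lemma 1.**

(a) $\|G_{j+1:k}\|\le Ce^{-c\alpha(k-j)}$ and $\|Q_k\|\le C$. Also $Q_k\to\bar A^{-1}$ uniformly in $n\le k\le2n-\ell$.

(b) $\bar A_n\Sigma_n\bar A_n^\top=\Sigma_\varepsilon+r(\mathsf K+o(1))$, where $\mathsf K=(1+2^\gamma)V-\bar A^{-1}\Sigma_\varepsilon-\Sigma_\varepsilon\bar A^{-\top}$.

(c) $W+\bar A^{-1}n^{-1/2}\sum_{k=n+1}^{2n}\varepsilon_k\to0$ in $L^2$. Along any sequence $k\in[n,2n]$, $(W,\alpha_k^{-1/2}J_{k-1})\Rightarrow(\xi,X)$, and second moments converge.

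*Proof.* The bounds in (a) follow from $\|I-\alpha_k\bar A_n\|_P\le1-c\alpha$. For $k\ge n$, telescoping gives
$$\bar A_nQ_k=I-G_{k+1:2n}+E_k,\qquad E_k=\bar A_n\sum_{j=k}^{2n-1}(\alpha_k-\alpha_{j+1})G_{k+1:j}.$$
Since $0\le\alpha_k-\alpha_{j+1}\le C\alpha(j+1-k)/n$, we have $\|E_k\|\le Cr$. This proves (a).

When $\alpha(j-k)$ stays bounded, $G_{k+1:j}-e^{-\alpha_k(j-k)\bar A}\to0$. Dominated convergence of Riemann sums therefore gives $k\alpha_kE_k\to\gamma\bar A^{-1}$ uniformly on $\mathcal I$. Summing over $n\le k<2n$, we obtain
$$\alpha\sum E_k\to(2^\gamma-1)\bar A^{-1},\qquad \alpha\sum G_{k+1:2n}\to2^\gamma\bar A^{-1},\qquad \alpha\sum G_{k+1:2n}\Sigma_\varepsilon G_{k+1:2n}^\top\to2^\gamma V.$$
The products of $E_k$ with $E_k$ or $G_{k+1:2n}$ sum to $O(r/\alpha)$. For $k<n$ we have $Q_k=(\alpha_k/\alpha)Q_nG_{k+1:n}$, so $\alpha\sum_{k<n}\bar A_nQ_k\Sigma_\varepsilon Q_k^\top\bar A_n^\top\to V$. Adding these limits proves (b).

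The first claim of (c) follows from (a). For the second, $\operatorname{Cov}(J_{k-1})/\alpha_k\to V$ in the same way, and the cross-covariance is $O(\sqrt r)$. The coefficients of the $\varepsilon_j$ tend to zero uniformly and have bounded sum of squares, so Lindeberg's theorem applies. ∎

### A.2 Stability under a first moment

**Lemma 2.** There is $k_0$ such that the following holds for $m\ge k_0$. Let $y_m$ be $\mathcal F_m$-measurable, and let $y_k=(I-\alpha_kA_k)y_{k-1}-\alpha_kz_k$ for $k>m$, where the $z_k$ are martingale differences. Then, for every $h>0$,
$$\mathbb E\|y_k\|\le Ce^{-c\sum_{j=m+1}^k\alpha_j}\mathbb E\|y_m\|+Ch+C\max_{m<j\le k}\mathbb E\Big[\|z_j\|\Big(1\wedge\frac{\alpha_j\|z_j\|}h\Big)\Big].$$

*Proof.* Put $\phi(y)=(\|y\|_P^2+h^2)^{1/2}$ and $\omega(s)=s\wedge s^2$. Concavity of the square root and the Lipschitz property of $\phi$ give
$$\phi(y+v)\le\phi(y)+\frac{y^\top Pv}{\phi(y)}+2\phi(y)\,\omega\Big(\frac{\|v\|_P}{\phi(y)}\Big).$$
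Take $y=y_{k-1}$ and $v=-\alpha_k(A_ky+z_k)$. The conditional mean of the linear term is $-\alpha_k\|y\|^2/(2\phi(y))\le-2c\alpha_k(\phi(y)-h)$. As $\omega(s+t)\le4\omega(s)+4\omega(t)$, the last term is at most
$$C\phi(y)\omega(\alpha_k\|A_k\|)+C\alpha_k\|z_k\|(1\wedge\alpha_k\|z_k\|/h).$$
By dominated convergence, $\mathbb E\omega(\alpha_k\|A\|)=o(\alpha_k)$. Hence, for large $k$,
$$\mathbb E\phi(y_k)\le(1-c\alpha_k)\mathbb E\phi(y_{k-1})+C\alpha_k\big\{h+\mathbb E[\|z_k\|(1\wedge\alpha_k\|z_k\|/h)]\big\}.$$
Iterate, using $\sum_j\alpha_j\prod_{j<i\le k}(1-c\alpha_i)\le1/c$. ∎

Let $\Gamma_{j:k}=(I-\alpha_kA_k)\cdots(I-\alpha_jA_j)$ and $\Lambda_k=\alpha_k\sum_{j=k}^{2n-1}\Gamma_{k+1:j}$.

**Lemma 3.** Take $\bar A_n=\bar A$. Then:

(a) $\mathbb E\|\Gamma_{j+1:k}\|\le Ce^{-c\alpha(k-j)}$ and $\sup_{k\ge0}\mathbb E\|x_k\|<\infty$.

(b) $\mathbb E\|x_k-J_k\|=o(\sqrt\alpha)$ uniformly in $n\le k\le2n$. In particular, $\alpha_k^{-1/2}x_k\Rightarrow X$.

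(c) $\Lambda_k\to\bar A^{-1}$ in $L^1$, uniformly on $\mathcal I$.

*Proof.* For (a), apply Lemma 2 with $z_k=0$ and $h\downarrow0$, and then with $z_k=\varepsilon_k$ and $h=1$.

Next let $z_j=\tilde A_jv_{j-1}$, where $v_j$ is adapted and $\mathbb E\|v_j\|^2\le\varsigma^2$. Choose $h=\varsigma\sqrt\alpha$. Since $1\wedge st\le(1\wedge s)(1\vee t)$, the last two terms in Lemma 2 are at most
$$C\varsigma\big\{\sqrt\alpha+\mathbb E[\|\tilde A_1\|(1\wedge\sqrt\alpha\|\tilde A_1\|)]\big\}=o(\varsigma).$$
The difference $x_j-J_j$ obeys this recursion from time $n_0$, with $v_j=J_j$ and $\varsigma=C\sqrt\alpha$. This proves (b).

For a unit vector $y$, the difference $(\Gamma_{k+1:j}-G_{k+1:j})y$ obeys it with $v_j=G_{k+1:j}y$. Thus $\mathbb E\|\Gamma_{k+1:j}-G_{k+1:j}\|\le o(1)\wedge Ce^{-c\alpha(j-k)}$. Summing gives $\mathbb E\|\Lambda_k-Q_k\|\to0$. ∎

### A.3 Truncation and sufficiency in Theorem 1

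Set $A_k'=A_k\mathbf 1_{\{\|A_k\|\le\tau\}}$, $\bar A_n=\mathbb EA_k'$ and $\Xi_k=A_k'-\bar A_n$. Then $\|\bar A_n-\bar A\|\le\beta\to0$ and $\mathbb E\|\Xi_k\|^2\le4\delta/\alpha$. Let $\Gamma'_{j:k}$ be the products formed from the $A'_k$, and define
$$u_{n_0}=0,\qquad u_k=(I-\alpha_kA_k')u_{k-1}-\alpha_k\varepsilon_k,\qquad \zeta_k=\varepsilon_k+\Xi_ku_{k-1}.$$
The $\zeta_k$ are martingale differences, and
$$u_k=-\sum_{j=n_0+1}^k\alpha_jG_{j+1:k}\zeta_j,\qquad M:=n^{-1/2}\sum_{k=n}^{2n-1}u_k=-n^{-1/2}\sum_{k=n_0+1}^{2n-1}Q_k\zeta_k. \tag{6}$$
Let $T_n^0$ be the value of $T_n$ when $x_{n_0}$ is reset to zero. Lemma 3(a) and a union bound give
$$\mathbb E\|T_n-T_n^0\|\text{ is negligible},\qquad \mathbb P(T_n^0\ne M)\le2nF(\tau)\le2\delta. \tag{7}$$

**Lemma 4.** Under (T), we have $\delta\to0$ and
$$\mathbb E\|\Gamma'_{j+1:k}\|^2\le Ce^{-c\alpha(k-j)},\qquad \mathbb E[\|u_k\|^2\mid\mathcal F_j]\le Ce^{-c\alpha(k-j)}\|u_j\|^2+C\alpha.$$
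Moreover, $\mathbb E\|M-W\|^2\le C\delta$ and $\mathbb E\|u_k-J_k\|^2\le C\alpha\delta$.

*Proof.* Since $p_\gamma<2$, we have $\delta=2\alpha\int_0^\tau tF(t)dt=o(\alpha\tau^{2-p_\gamma})=o(1)$. For fixed $y$,
$$\mathbb E\|(I-\alpha_kA_k')y-\alpha_k\varepsilon_k\|_P^2=\|(I-\alpha_k\bar A_n)y\|_P^2+\alpha_k^2\mathbb E\|\Xi_ky+\varepsilon_k\|_P^2\le(1-c\alpha+C\alpha\delta)\|y\|_P^2+C\alpha^2.$$
Without $\varepsilon_k$, the term $C\alpha^2$ is absent. Iteration proves the first two bounds. Consequently $\mathbb E\|\Xi_ku_{k-1}\|^2\le C\delta$, and orthogonality in (6) proves the others. ∎

Under (T), Lemmas 1 and 4 together with (7) give
$$T_n=-\bar A^{-1}n^{-1/2}\sum_{k=n+1}^{2n}\varepsilon_k+o_{\mathbb P}(1). \tag{8}$$
This implies (2).

### A.4 Necessity in Theorem 1

The next lemma does not assume (T).

**Lemma 5.** There is $c_1>0$ such that the following holds for large $n$ and every $t\ge\tau$ with $F(t)>0$. If $\mathcal E=\{\|T_n\|>c_1t/\tau\}$ and $N=\#\{k\in\mathcal I:\|A_k\|>t\}$, then
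$$\frac{\mathbb E[N\mathbf 1_{\mathcal E}]}{\mathbb EN}+\mathbb P(\mathcal E)\ge\frac45. \tag{9}$$

*Proof.* Fix $k\in\mathcal I$, and let $T^{[k]}$ be the statistic obtained by skipping update $k$. It is independent of $Z_k$, and
$$T_n-T^{[k]}=-n^{-1/2}\Lambda_k(A_kx_{k-1}+\varepsilon_k).$$
Here $\Lambda_k$, $Z_k$ and $x_{k-1}$ are independent, so $\mathbb E\|T_n-T^{[k]}\|\le Cn^{-1/2}$.

By Lemma 3(c), the smallest singular value of $\Lambda_k$ exceeds $1/(2\|\bar A\|)$ with probability $1-o(1)$. Condition on such a $\Lambda_k$ and on a value of $Z_k$ with $\|A_k\|>t$. Put $s=c_1t/\tau\ge c_1$. The inequality $\|T_n-T^{[k]}\|\le3s$ confines $\alpha_k^{-1/2}x_{k-1}$ to a slab of width $Cc_1$. By Lemma 3(b) and (G1), its probability is at most $Cc_1+o(1)$, uniformly. For small enough $c_1$, therefore,
$$\mathbb P(\mathcal E\mid\|A_k\|>t)\ge\mathbb P(\|T^{[k]}\|\le2s)-\tfrac1{10}\ge1-\mathbb P(\mathcal E)-\tfrac1{10}-o(1).$$
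Average over $k\in\mathcal I$. ∎

As $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$, the Cauchy–Schwarz inequality turns (9) into
$$\mathbb P(\|T_n\|>c_1t/\tau)\ge c\min\{1,nF(t)\}.$$
Suppose (T) fails, so that $t_j^{p_\gamma}F(t_j)\ge c$ along some $t_j\to\infty$. Given $L\ge1$, choose $n_j$ with $L\tau_{n_j}\le t_j\le2L\tau_{n_j}$. Then
$$\limsup_n\mathbb P(\|T_n\|>c_1L)\ge cL^{-p_\gamma},$$
with $c$ independent of $L$. This excludes every Gaussian limit and proves Theorem 1. ∎

## B Proof of the upper bound in Theorem 2

Assume (T) and $\mathbb E\|\varepsilon\|^3<\infty$, and use the notation of Appendix A.3. Put
$$\Delta=\delta+r,\qquad \chi=n^{-1/2}\mathbb E\big[(1+(\|A\|\wedge\tau))\|\varepsilon\|\big].$$
Since $\delta\ge c\alpha$, the Cauchy–Schwarz inequality gives
$$cn^{-1/2}\le\chi\le C\sqrt{\delta r}\le C\Delta. \tag{10}$$

We work with general deterministic weights, because conditioning on later observations changes the weights of earlier ones. For matrices $H_k$ with $\|H_k\|\le Kn^{-1/2}$, set
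$$e_k=H_k\varepsilon_k,\qquad g_k=H_k\Xi_ku_{k-1},\qquad M_k=\sum_{j=n_0+1}^k(e_j+g_j),\qquad W_{j:m}=\sum_{k=j}^me_k.$$
Let $\xi_m$ be a centred Gaussian vector with the covariance of $W_{n_0+1:m}$, independent of the data. Constants in this appendix may depend on $K$.

Adding $y$ to $u_j$ adds $R_{j,k}y$ to $M_k$, where
$$R_{j,k}=\sum_{i=j+1}^kH_i\Xi_i\Gamma'_{j+1:i-1},\qquad \mathbb E\|R_{j,k}\|^2\le\frac{C\delta}{n\alpha^2}. \tag{11}$$
The bound follows from martingale orthogonality and Lemma 4. If $M_k^{[j]}$ is computed with $(\Xi_j,\varepsilon_j)$ replaced by $(0,0)$, then it is independent of $Z_j$ and
$$M_k-M_k^{[j]}=(H_j-\alpha_jR_{j,k})\zeta_j. \tag{12}$$

### B.1 Smooth test functions

**Lemma 6.** Let $f$ have bounded derivatives of orders one to three. Put $f_k(y)=\mathbb Ef(y+W_{k+1:m})$ and
$$\Theta_k=f_k(M_k)-f_k(M_{k-1}+e_k)-\nabla f_k(M_{k-1}+e_k)^\top g_k.$$
Then $\mathbb E|\Theta_k|\le C\delta/n$ and
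$$\mathbb Ef(M_m)-\mathbb Ef(\xi_m)=\sum_{k=n_0+1}^m\mathbb E\Theta_k+O(\chi).$$
In particular, this difference is $O(\Delta)$. The constants depend on $f$ only through the derivative bounds. The same holds if the recursion starts from zero at a later time.

*Proof.* Taylor's formula gives $\mathbb E|\Theta_k|\le C\mathbb E\|g_k\|^2\le C\delta/n$. Lindeberg replacement for independent summands gives $\mathbb Ef(W_{n_0+1:m})-\mathbb Ef(\xi_m)=O(n^{-1/2})$. Telescoping and $\mathbb E\Xi_k=0$ yield
$$\mathbb Ef(M_m)-\mathbb Ef(W_{n_0+1:m})=\sum_k\mathbb E\Theta_k+\sum_k\mathbb E[\Psi_k(M_{k-1})^\top u_{k-1}],$$
where $\Psi_k(y)=\mathbb E[\Xi_k^\top H_k^\top\{\nabla f_k(y+e_k)-\nabla f_k(y)\}]$. This function has Lipschitz constant at most $C\chi n^{-1/2}$.

Expand $u_{k-1}$ by (6). The vector $\zeta_j$ has mean zero given all observations other than $Z_j$. We may therefore subtract $\Psi_k(M_{k-1}^{[j]})$ in the $j$th term. Since $R_{j,k-1}$ is independent of $\zeta_j$, (11) and (12) give
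$$|\mathbb E[\Psi_k(M_{k-1})^\top u_{k-1}]|\le\frac{C\chi}{\sqrt n}\sum_{j<k}\alpha_j\|G_{j+1:k-1}\|\,\mathbb E\|H_j-\alpha_jR_{j,k-1}\|\,\mathbb E\|\zeta_j\|^2\le\frac{C\chi}n .$$
Sum over $k$. ∎

### B.2 Smoothing

Let $\eta_1,\eta_2$ be independent, with a fixed Schwartz density whose Fourier transform is supported in the unit ball. Put $\eta=\sigma(\eta_1+\eta_2)$, independent of all other variables. For a Gaussian $Y'$ as in (G1),
$$\rho(Y,Y')\le2\rho(Y+\eta,Y'+\eta)+C\sigma. \tag{13}$$
To see this, choose $t=C\sigma$ with $\mathbb P(\|\eta\|\le t)=3/4$. Testing the smoothed laws on the outer and inner $t$-parallel sets of $B$, and using (G1), gives
$$\tfrac34|\mathbb P(Y\in B)-\mathbb P(Y'\in B)|\le\rho(Y+\eta,Y'+\eta)+\tfrac14\rho(Y,Y')+Ct.$$

**Lemma 7.** There is $L=L(K)\ge1$ with the following property. Let $\sigma\ge Ln^{-1/2}$. Let $S$ be a sum of $i\ge0$ distinct vectors $e_k$ for which the singular values of $\sqrt nH_k$ lie in $[1/K,K]$. If $|\psi|\le1$, the Hessian of $y\mapsto\mathbb E\psi(y+\eta+S)$ is bounded by $C\min(\sigma^{-2},n/i)$.

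*Proof.* Put $v(y)=\mathbb E\psi(y+\sigma\eta_1+S)$ and $\mathsf m=\|\nabla v\|_\infty$. It suffices to prove $\mathsf m\le C\min(\sigma^{-1},\sqrt{n/i})$. One then splits $S$ into halves and applies this bound twice.

Bernstein's inequality states that a bounded function with spectrum in the ball of radius $1/\sigma$ has gradient at most $C/\sigma$ times its supremum. This gives $\mathsf m\le C/\sigma$.

Define $v_k$ and $\mathsf m_k$ by omitting $e_k$ from $S$. By the same inequality, $\nabla v_k$ is $C\mathsf m_k/\sigma$-Lipschitz. Thus $\|\nabla v-\nabla v_k\|_\infty\le C\mathsf m_k/L$, and $\mathsf m_k\le2\mathsf m$ for large $L$. Consequently
$$|v_k(y+e_k)-v_k(y)-\nabla v(y)^\top e_k|\le C\mathsf m\,n^{-1/2}\|\varepsilon_k\|\Big(1\wedge\frac{1+\|\varepsilon_k\|}L\Big).$$
The right side has second moment at most $\omega_L\mathsf m^2/n$, where $\omega_L\to0$ as $L\to\infty$.

The variables $v_k(y+e_k)$ are the conditional expectations of $\psi(y+\sigma\eta_1+S)$ given the independent vectors $e_k$. By Bessel's inequality, their variances sum to at most one. Since $\operatorname{Cov}e_k\succeq cI/n$,
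$$c\,\frac in\|\nabla v(y)\|^2\le2+2\,\frac in\,\omega_L\mathsf m^2 .$$
Take the supremum over $y$ and choose $L$ large. ∎

### B.3 A self-improving bound

Call $(m,H)$ *$K$-regular* if the following hold:

- $n_0+\lfloor n/K\rfloor\le m<2n$;
- $\|H_k\|\le Kn^{-1/2}$ for all $k$;
- the singular values of $\sqrt nH_k$ are at least $1/K$ for the last $\lfloor n/K\rfloor$ indices $k\le m$.

Let $\varrho(K)$ be the supremum of $\rho(M_m,\xi_m)$ over such pairs. Below, $f(y)=\mathbb P(y+\eta\in B)$ with $B$ convex and $\sigma\ge n^{-1/2}$.

**Lemma 8.** Let $(m_1,H)$ be $K$-regular and $m_2=m_1+\lfloor n/K\rfloor$. Let $Y_k$ be the analogue of $M_k$ for the recursion started from zero at $m_1$. There are a random function $\psi_0$ and a variable $\Upsilon\le1$, both $\mathcal F_{m_2}$-measurable, with
$$|\psi_0|\le\Upsilon,\qquad \mathbb E\Upsilon\le\varrho(2K)+C\Delta.$$
Moreover, with $\psi(y)=\mathbb E_\eta\psi_0(y+\eta)$, uniformly in $y$ and $k\ge m_2$,
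$$\mathbb Ef(y+M_k)=\mathbb Ef(y+\xi_{m_1}+Y_k)+\mathbb E\psi(y+Y_k)+O(n^{-1}). \tag{14}$$

*Proof.* By linearity, $M_k=M_{m_1}+R_{m_1,k}u_{m_1}+Y_k$. Put $R=R_{m_1,m_2}$. Lemma 4 shows that $\mathbb E\|R_{m_1,k}-R\|^2$ is negligible. Since $f$ is $C\sqrt n$-Lipschitz, we may replace $R_{m_1,k}$ by $R$.

The pair $(R,Y_k)$ is independent of $\mathcal F_{m_1}$. Hence (14) holds with
$$\psi_0(y)=\mathbb P(y+M_{m_1}+Ru_{m_1}\in B\mid R)-\mathbb P(y+\xi_{m_1}\in B).$$
Given $R$, (6) shows that $M_{m_1}+Ru_{m_1}$ is a sum of the same form, with weights $H_j-\alpha_jRG_{j+1:m_1}$. If $\alpha\sqrt n\|R\|\le c$ for a small $c=c(K)$, these weights are $2K$-regular, and the associated Gaussian covariance changes by $O(r)$. By (G2), we may take
$$\Upsilon=\min\big\{1,\ \varrho(2K)+Cr+\mathbf 1_{\{\alpha\sqrt n\|R\|>c\}}\big\}.$$
The exceptional event has probability $O(\delta)$ by (11). ∎

**Proposition 1.** For every fixed $K$, $\varrho(K)\le C\Delta$.

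*Proof.* Let $(m,H)$ be $K$-regular. Put $l=\lfloor n/(4K)\rfloor$, $m_i=m-(4-i)l$ for $i=1,2,3$, and $W'=W_{m_3+1:m}$. Then $(m_1,H)$ is $4K$-regular. By (10), we may choose $\sigma=C\Delta$ large enough for Lemma 7.

Apply (14) with $(k,y)=(m,0)$, and with $k=m_3$ and $y$ equal to the independent vector $W'$. Subtracting gives
$$\begin{aligned}\mathbb Ef(M_m)={}&\mathbb Ef(\xi_{m_1}+Y_m)+\mathbb Ef(M_{m_3}+W')-\mathbb Ef(\xi_{m_1}+Y_{m_3}+W')\\&+\mathbb E[\psi(Y_m)-\psi(Y_{m_3}+W')]+O(n^{-1}).\end{aligned} \tag{15}$$
The function $f$ is an average of indicators of convex sets. By (G3), replacing $W'$ by its Gaussian counterpart in the first line costs $O(n^{-1/2})$. Each of the three arguments then contains an independent nondegenerate Gaussian. Integrating it out gives a function with uniformly bounded derivatives. By Lemma 6, each expectation in the first line equals $\mathbb Ef(\xi_m)+O(\Delta)$.

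For the second line, let $\psi_k(y)$ be the average of $\psi(y+W_{k+1:m})$ with $\psi$ held fixed. Write $Y_k=Y_{k-1}+e_k+g_k'$. The expectation telescopes to
$$\sum_{k=m_3+1}^m\mathbb E\big[\psi_k(Y_{k-1}+e_k+g'_k)-\psi_k(Y_{k-1}+e_k)-\nabla\psi_k(Y_{k-1})^\top g_k'\big],$$
where the inserted gradient term has mean zero. By Lemma 7, its absolute value is at most
$$C\sum_{k=m_3+1}^m\min\Big(\sigma^{-2},\frac n{m-k}\Big)\,\mathbb E\big[\Upsilon\|g_k'\|(\|e_k\|+\|g_k'\|)\big].$$
Here $k-1-m_2\ge l$. Conditioning on $\mathcal F_{m_2}$ and using Lemma 4 gives
$$\mathbb E[\Upsilon\|e_k\|^2]\le\frac Cn\,\mathbb E\Upsilon,\qquad \mathbb E[\Upsilon\|g_k'\|^2]\le\frac{C\delta}n(\mathbb E\Upsilon+n^{-1}).$$
By Cauchy–Schwarz, the expectation in the second line of (15) is thus bounded by $C\sqrt\Delta\log(1/\Delta)(\varrho(8K)+\Delta)$. Now (13) yields
$$\varrho(K)\le C\{\Delta+\Delta^{1/3}\varrho(8K)\}.$$
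Apply this at $64K$, $8K$ and $K$, starting from $\varrho(512K)\le1$. ∎

*Proof of (3).* Take $H_k=-n^{-1/2}Q_k$ and $m=2n-1$, so that $M_m=M$. By Lemma 1(a), the pair $(\lfloor3n/2\rfloor,H)$ is $K$-regular for some fixed $K\ge4$. Lemmas 6 and 8 and Proposition 1 give $\mathbb Ef(M)=\mathbb Ef(\xi_m)+O(\Delta)$. Then (13) with $\sigma=n^{-1/2}$ gives $\rho(M,\xi_m)\le C\Delta$. Lemma 1(b) gives
$$\|\Sigma_n-\Sigma_\infty\|\le C(r+\beta). \tag{16}$$
Finally, (7) implies $\mathbb P(\|T_n-M\|>1/n)\le2\delta+1/n$. Conclude by (G1) and (G2). ∎

## C Proofs of the lower bounds

### C.1 The leading term

Keep the assumptions of Appendix B, with $H_k=-n^{-1/2}Q_k$ and $m=2n-1$. For a Schwartz function $f$ and a $d\times d$ matrix $D$, put
$$\bar f(y)=\mathbb Ef(\xi+y),\qquad \Phi_f(D)=\mathbb E\bar f(\bar A^{-1}DX)-\bar f(0),\qquad D_k=\sqrt{\alpha_k/n}\,(A_k-\bar A_n).$$

**Proposition 2.** We have
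$$\mathbb Ef(T_n)-\mathbb Ef(\xi_m)=\sum_{k\in\mathcal I}\mathbb E\Phi_f(D_k)+o(\Delta)+O(\chi).$$

*Proof.* Let $\mathcal B_k=\{\|A_k\|>\tau\}$, $\varpi_k=1\wedge n^{-1/2}\|\varepsilon_k\|$ and $X_k=\alpha_k^{-1/2}u_{k-1}$. We have $\|D_k\|\le C$ off $\mathcal B_k$ and $\|D_k\|\ge c$ on it. Also
$$\mathbb E[1\wedge\|D_k\|^2]\le C\delta/n,\qquad \mathbb E[(1\wedge\|D_k\|^2)\varpi_k]=o(\Delta/n). \tag{17}$$
Indeed, for any $h>0$ the second expectation is at most $Ch\delta/n+\mathbb P(\|\varepsilon\|>h\sqrt n)$. The last probability is $o(n^{-3/2})$, and (10) applies.

*Step 1: matrices below the truncation level.* We evaluate the sum in Lemma 6. Indices outside $\mathcal I$ contribute $o(\delta)$. So do the events $\mathcal B_k$, on which $\Xi_k=-\bar A_n$.

For $k\in\mathcal I$, put $U_k=M_{k-1}+W_{k+1:m}$. The pair $(U_k,X_k)$ is independent of $Z_k$. By Lemmas 1(c) and 4, it converges in law to $(\xi,X)$, and $\|X_k\|^2$ is uniformly integrable. Off $\mathcal B_k$ we have $g_k=-Q_kD_kX_k$ and
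$$\mathbb E[\Theta_k\mid Z_k]=\int_0^1(1-s)\,\mathbb E\big[g_k^\top\nabla^2f(U_k+e_k+sg_k)g_k\mid Z_k\big]ds.$$
Deleting $e_k$ costs $O(\|D_k\|^2\varpi_k)$. Replacing $(U_k,X_k,Q_k)$ by $(\xi,X,\bar A^{-1})$ then costs $o(1)\|D_k\|^2$, uniformly in the value of $D_k$. For the uniformity, divide by $\|D_k\|^2$ and pass to subsequences along which $D_k$ and $D_k/\|D_k\|$ converge. Since $X$ is symmetric and independent of $\xi$, the resulting integral equals $\Phi_f(D_k)$. By (17),
$$\mathbb Ef(M)-\mathbb Ef(\xi_m)=\sum_{k\in\mathcal I}\mathbb E[\Phi_f(D_k)\mathbf 1_{\mathcal B_k^c}]+o(\Delta)+O(\chi).$$

*Step 2: matrices above the truncation level.* Define $\hat T_k$ like $M$, but leave $A_k$ untruncated. The expected number of pairs of events $\mathcal B_j,\mathcal B_k$ that both occur is $O(\delta^2)$. Hence
$$\mathbb Ef(T_n^0)-\mathbb Ef(M)=\sum_{k\in\mathcal I}\mathbb E[(f(\hat T_k)-f(M))\mathbf 1_{\mathcal B_k}]+o(\delta).$$
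As in (12),
$$\hat T_k=M_m^{[k]}-\hat Q_k(n^{-1/2}\varepsilon_k+D_kX_k),\qquad \hat Q_k=Q_k+\sqrt n\,\alpha_kR_{k,m}.$$
On $\mathcal B_k$, the same formula gives $M$ if $D_k$ is replaced by $-\sqrt{\alpha_k/n}\,\bar A_n$, which tends to zero.

The triple $(M_m^{[k]},X_k,\hat Q_k)$ is independent of $Z_k$. By (11), (12) and Lemmas 1 and 4, it converges in law to $(\xi,X,\bar A^{-1})$. It follows that
$$\sup_D\big|\mathbb Ef(M_m^{[k]}-\hat Q_kDX_k)-\mathbb E\bar f(\bar A^{-1}DX)\big|\to0 .$$
Along a convergent sequence of matrices $D$, this is weak convergence. If $\|D\|\to\infty$, then $\|\hat Q_kDX_k\|$ and $\|\bar A^{-1}DX\|$ tend to infinity in probability because $V\succ0$, so both expectations vanish.

Thus, on $\mathcal B_k$,
$$\mathbb E[f(\hat T_k)-f(M)\mid Z_k]=\Phi_f(D_k)+o(1)+O(\varpi_k).$$
Sum using (17), add Step 1, and apply (7). ∎

### C.2 Proof of (4)

Put $\mathsf q(y)=y^\top\Sigma_\infty^{-1}y$. For $v>1$, the function
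$$\phi_v(y)=\Big(\frac v{v-1}\Big)^{d/2}\exp\Big\{-\frac{\mathsf q(y)}{2(v-1)}\Big\}$$
satisfies $\bar\phi_v=e^{-\mathsf q/(2v)}$. Its superlevel sets are convex, so $|\mathbb E\phi_v(T_n)-\mathbb E\phi_v(\xi)|\le C\rho_n$.

Take $f=\phi_2$. Since $\mathbb P(\|DX\|\ge c\|D\|)\ge1/2$ for every $D$, we have $-\Phi_f(D)\ge c(1\wedge\|D\|^2)$. Therefore
$$-\sum_{k\in\mathcal I}\mathbb E\Phi_f(D_k)\ge c\alpha\,\mathbb E[\|A-\bar A_n\|^2\wedge\tau^2]\ge c\delta .$$
For the last inequality, the expectation is at least $\delta/(2\alpha)-C$, and it is bounded away from zero because $A$ is not constant. Proposition 2, (10) and (16) now give
$$c\delta\le C(\rho_n+r+\beta+\sqrt{\delta r})+o(\Delta).$$
Absorbing $\sqrt{\delta r}$ by Young's inequality proves (4). ∎

### C.3 Proof of Corollary 1

Sufficiency in part 1 follows from (3) and (5), since $(1+s)p_\gamma\in(p_\gamma,2)$. In part 2, use $\delta\le\alpha\mathbb E\|A\|^2$ and $\beta\le\mathbb E\|A\|^2/\tau$.

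For necessity, assume $\rho_n=O(n^{-s})$, with $s=1/2$ in part 2. We may assume that $A$ is not constant. Theorem 1 gives (T), so $F(t)=O(t^{-(1+s_0)p_\gamma})$ with $s_0=0$.

Whenever this tail bound holds with $s_0<s$, (4) and (5) give
$$nF(\tau)\le\delta\lesssim n^{-s_1},\qquad s_1=\min\{s,\ s_0+(1-\gamma)/2\}.$$
By monotonicity of $F$, the tail bound then holds with $s_1$. After finitely many steps we reach $\delta=O(n^{-s})$, which proves part 1. In part 2 this says that $\mathbb E[\|A\|^2\wedge\tau^2]$ is bounded, and monotone convergence applies. ∎

### C.4 Proof of Theorem 3

The case $\gamma\le2/p-1$ follows from Theorem 1. Otherwise (T) holds, $\delta\asymp nF(\tau)\asymp n^{1-p(1+\gamma)/2}$, and $\beta=o(\delta)$. By (3), it remains to show $\rho_n\gtrsim\Delta$.

First, $\chi=o(\Delta)$. Indeed, $\delta/\alpha\to\infty$, and for each fixed $L$,
$$\sqrt n\,\chi\le(1+L)\mathbb E\|\varepsilon\|+\sqrt{\delta/\alpha}\;\mathbb E^{1/2}\big[\|\varepsilon\|^2\mathbf 1_{\{\|A\|>L\}}\big].$$

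Next we use a test function that is insensitive to first-order changes of covariance. Let $f=2\phi_4-\phi_2$, so that
$$\bar f=1-(1-e^{-\mathsf q/8})^2 .$$
The derivative of $\Sigma\mapsto\mathbb Ef(\mathcal N(0,\Sigma))$ at $\Sigma_\infty$ is $\frac12\nabla^2\bar f(0)=0$. By (16), $\mathbb Ef(\xi_m)-\mathbb Ef(\xi)=O(\Delta^2)$. Moreover, $\Phi_f\le0$ everywhere and $\Phi_f(D_k)\le-c$ on $\mathcal B_k$. Proposition 2 gives
$$\delta\le C\rho_n+o(\Delta). \tag{18}$$

Finally, let $v^\top\bar A=\lambda v^\top$ with $v\ne0$ real and $\lambda>0$. Then $v^\top Vv=v^\top\Sigma_\varepsilon v/(2\lambda)$, and
$$v^\top\mathsf Kv=\frac{2^\gamma-3}{2\lambda}\,v^\top\Sigma_\varepsilon v\ne0.$$
Lemma 1(b) gives $|v^\top(\Sigma_n-\Sigma_\infty)v|\ge cr-C\beta$. The function $e^{-(v^\top y)^2/2}$ has convex superlevel sets and mean $(1+v^\top\Sigma v)^{-1/2}$ under $\mathcal N(0,\Sigma)$. Applying Lemma 6 and (7) to it yields $r\le C(\rho_n+\delta)+o(\Delta)$.

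Together with (18), this proves $\rho_n\gtrsim\Delta$. Equating the two exponents gives the optimal $\gamma$. ∎

## D Proof of Theorem 4

The weighted observations $(w_kA_k,w_kb_k)$ satisfy A1–A2, with the same $\bar A$ and $\theta^\star$ and with noise $w_k\varepsilon_k$. Let $\hat x_k$ be the error of this recursion run from time zero, and let $x_k^{\mathsf b}=\theta_k^{\mathsf b}-\theta^\star$. Both use the same updates after time $n$. Lemma 3(a,b) therefore gives
$$\mathbb E\|x_k^{\mathsf b}-\hat x_k\|\le C\sqrt\alpha\,e^{-c\alpha(k-n)},\qquad n\le k\le2n. \tag{19}$$

### D.1 Sufficiency

Since $\mathbb E|w_1|^{p_\gamma}<\infty$, dominated convergence shows that $w_1A_1$ inherits (T). Apply (8) to both recursions and use (19) to obtain
$$T_n^{\mathsf b}=-\bar A^{-1}n^{-1/2}\sum_{k=n+1}^{2n}(w_k-1)\varepsilon_k+o_{\mathbb P}(1).$$
Almost surely, $n^{-1}\sum_{k=n+1}^{2n}\varepsilon_k\varepsilon_k^\top\to\Sigma_\varepsilon$ and $\max_{k\le2n}\|\varepsilon_k\|=o(\sqrt n)$. Lindeberg's theorem, applied conditionally on the data, shows that the leading term converges to $\xi$. By Markov's inequality, the remainder is also conditionally small, in probability. Now (G1) and Theorem 1 give $\rho_n^{\mathsf b}\to0$ in probability.

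### D.2 Necessity

We choose sample sizes at which a rare large matrix would be visible to the bootstrap, although the sampling law puts little mass at that scale.

*Step 1: Lemma 5 holds for $T_n^{\mathsf b}$ under the joint law of data and weights.* Let $\Lambda_k^w$ be the weighted analogue of $\Lambda_k$. The difference between $T_n^{\mathsf b}$ and its version with update $k$ skipped in both recursions is
$$n^{-1/2}\big\{\Lambda_k(A_kx_{k-1}+\varepsilon_k)-\Lambda_k^ww_k(A_kx^{\mathsf b}_{k-1}+\varepsilon_k)\big\}.$$
Its mean norm is $O(n^{-1/2})$. Given all variables of index at least $k$, it is an affine function of $\alpha_k^{-1/2}(x_{k-1},x^{\mathsf b}_{k-1})$. The linear part has norm at least $\sqrt{\alpha_k/n}\,\|\Lambda_kA_k\|$.

The stacked process $(x_k,\hat x_k)$ is an LSA with noise covariance $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)\otimes\Sigma_\varepsilon\succ0$. By Lemma 3(b) and (19), the vector above has a nondegenerate Gaussian limit for $k\in\mathcal I$. The slab argument thus proves (9) for $\mathcal E^{\mathsf b}=\{\|T_n^{\mathsf b}\|>c_1t/\tau\}$, with some $c_1>0$.

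*Step 2: choice of scales.* Suppose that (T) fails and $\rho_n^{\mathsf b}\to0$ in probability. Then $p_0=\sup\{q:\mathbb E\|A\|^q<\infty\}$ lies in $(1,p_\gamma]$. Choose $q\in(p_0,2]$ such that
$$q(1/p_0-\gamma)<1-\gamma. \tag{20}$$
This is possible because the inequality holds at $q=p_0$.

Put $p_1=p_\gamma$ if $p_0=p_\gamma$, and otherwise take $p_1\in(p_0,q\wedge p_\gamma)$. In both cases $\limsup_t t^{p_1}F(t)>0$. There are therefore $t_j\to\infty$ with
$$\sup_{s\le t_j}s^{p_1}F(s)\le Ct_j^{p_1}F(t_j). \tag{21}$$
If $t^{p_1}F(t)$ is bounded, use a sequence attaining its upper limit. Otherwise use near-maximizers on growing intervals. In particular, $t_j^{p_\gamma}F(t_j)\ge c$.

Fix a small $\lambda>0$, and take $t=t_j$ and $n=\lfloor\lambda/F(t)\rfloor$. Below, $j\to\infty$ and constants do not depend on $\lambda$. We have $\tau/t\le C\lambda^{1/p_\gamma}\le C\sqrt\lambda$, so $t\ge\tau$.

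Let $\mathcal E=\{\|T_n\|>c_1t/\tau\}$. Then $|\mathbb P^{\mathsf b}(\mathcal E^{\mathsf b})-\mathbb P(\mathcal E)|\le\rho_n^{\mathsf b}$. The variable $N/\mathbb EN$ depends only on the data and is bounded in $L^2$ for fixed $\lambda$. Step 1 therefore yields
$$\mathbb P(\mathcal E)\ge2/5-o(1). \tag{22}$$

*Step 3: an upper bound on $\mathbb P(\mathcal E)$.* Repeat the construction (6) with truncation level $t$. By (21) and $p_1<q$,
$$\mathbb E\|\Xi_k\|^q\le C\int_0^ts^{q-1}F(s)ds\le C\lambda t^q/n.$$
Since $F(t)\le t^{-p_0+o(1)}$, we have $t\le n^{1/p_0+o(1)}$. Thus (20) gives $\alpha^{q-1}\mathbb E\|\Xi_k\|^q\to0$.

For martingale differences in $\mathbb R^d$ and $1\le q\le2$, the von Bahr–Esseen inequality [19] gives $\mathbb E\|\sum Y_i\|^q\le C\sum\mathbb E\|Y_i\|^q$. Applied to $u_k-J_k$, it shows that
$$\max_k\mathbb E\|u_k\|^q\le C\alpha^{q/2}+o(1)\max_k\mathbb E\|u_k\|^q.$$
The maximum is finite, and hence at most $C\alpha^{q/2}$. A second application gives
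$$\mathbb E\|M-W\|^q\le Cn^{1-q/2}\alpha^{q/2}\,\mathbb E\|\Xi_k\|^q\le C\lambda(t/\tau)^q.$$
Also $\mathbb E\|W\|^2\le C$, $\mathbb P(T_n^0\ne M)\le2\lambda$, and $\mathbb E\|T_n-T_n^0\|$ is negligible. Markov's inequality gives $\mathbb P(\mathcal E)\le C\lambda+o(1)$. For small $\lambda$, this contradicts (22). ∎
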